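# The Cost of Each Shared Factor in Coupled Tensor Ring Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coupled tensor ring (TR) completion fits $N$ tensors with rings that have $L$ consecutive factors in common. This paper bounds the accuracy of that model when the true factors are not identical. Suppose the tensors have TR rank $R$, their factors in every coupled mode are linearly independent with separation $\lambda\in(0,1]$, and the model rank satisfies $R\le\rho<NR$. We prove that the geometric mean of the squared correlations between the tensors and their estimates is at most $e^{Q}\gamma^L$, where $\gamma=1-\lambda+\lambda\rho/(NR)$ and $Q$ is polylogarithmic in $L$ when the other parameters are fixed. The bound holds for every algorithm and sample size, with no norm constraint on the factors. When $R$ divides $\rho$, a tight frame construction attains $\gamma^L$ for equicorrelated factors, so $\gamma$ cannot be lowered. As a consequence, the border subrank of the product of $L$ matrices of size $\rho\times\rho$ equals $\rho$ once $L\ge\rho^{(2+o(1))\log_2\rho}$.

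## 1 Introduction

Data collected from related sources often have several modes in common, and a coupled decomposition exploits this by using the same factors on those modes. Huang, Liu and Zhu [1] carried this idea over to the TR decomposition [2]. They give a bound on the difference between test error and training error, and infer from it that recovery improves with the number $L$ of coupled modes.

That bound leaves the training error uncontrolled. To extend the conclusion to tensors whose factors are only similar, one would need the coupled model to absorb the differences, perhaps with a moderately larger rank $\rho$. Rank $NR$ always suffices, since the $N$ factors can be placed along a block diagonal. A rank count on an unfolding rules out only $\rho<\sqrt N R$. We ask what accuracy is possible below $NR$.

For a tensor train, the standard approach is to orthogonalize the factors and bound one transfer matrix at a time [3], [4]. This fails for rings. The set of tensors of bounded TR rank is not closed [5], and diverging factors can encode far more than the block diagonal does.

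For orthogonal rank-one tensors, the number that can be encoded with vanishing error is the *border subrank* $\underline{\mathrm Q}(\rho,L)$ of the product of $L$ matrices of size $\rho\times\rho$. Strassen [6] proved $\underline{\mathrm Q}(\rho,2)\ge\lceil3\rho^2/4\rceil$, and Kopparty, Moshkovitz and Zuiddam [7] proved equality. Vrana and Christandl [8] extended the construction to longer rings. The closest work is by Chang, Gesmundo and Zuiddam [9], who place $\underline{\mathrm Q}(\rho,L)$ between roughly $\rho^2/(L-1)$ and $\frac{L+1}{2L}\rho^2+O(L)$. They also state that it eventually equals $\rho$, and leave open the length at which this happens.

Our contributions are the following.

1. For tensors with $\lambda$-separated factors and $R\le\rho<NR$, each shared factor costs a factor $\gamma=1-\lambda+\lambda\rho/(NR)$ in the geometric mean of the squared correlations, up to an explicit prefactor that is subexponential in $L$.
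2. When $R$ divides $\rho$, we construct shared factors that attain this rate for equicorrelated tensors.
3. For fixed $\varepsilon>0$ and large $\rho$, the border subrank is at most $(\frac14+\varepsilon)\rho^2$ at logarithmic length, at most $\varepsilon\rho^2$ at polynomial length, and exactly $\rho$ at quasi-polynomial length.

The main new step merges different orthogonalizations of one ring into a single one, after cutting the ring in a controlled number of places. It uses the parallel sum of Anderson and Duffin [10] and a special case of Ando's inequality for it [11].

Section 2 fixes the notation. Section 3 gives the construction, and Section 4 states the bound. Section 5 treats examples, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Notations and Preliminaries

### 2.1 Notations

We write $[N]=\{1,\dots,N\}$ and $x_\pm=\max\{\pm x,0\}$. The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $E_{rr'}$ is a matrix unit. The target tensors are real. The model factors may also be complex, in which case the proofs are read with conjugate transposes and squared moduli.

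### 2.2 Preliminaries of coupled tensor rings

Let $w=(i_1,\dots,i_L)$ index the coupled modes, and let $\omega$ index the remaining modes, of which there is at least one. The nonzero targets and their estimates are

$$\mathcal T_n(w,\omega)=\operatorname{tr}\big(U^n_1(i_1)\cdots U^n_L(i_L)\,\Phi_n(\omega)\big),\tag{1}$$

$$\mathcal X_n(w,\omega)=\operatorname{tr}\big(V_1(i_1)\cdots V_L(i_L)\,\Psi_n(\omega)\big),\qquad n\in[N].\tag{2}$$

The matrices are $R\times R$ in (1) and $\rho\times\rho$ in (2). Here $\Phi_n$ and $\Psi_n$ are the products of the uncoupled slices. Equation (2) is the model of [1] with whole factors shared. Smaller bond ranks are included by padding with zeros.

**Definition 1.** The targets are *$\lambda$-separated*, for $\lambda>0$, if they have factors such that, for all $d\in[L]$,

$$\sum_iU^n_d(i)U^n_d(i)^T=I_R\quad\text{for all } n,\tag{3}$$

$$\sum_i\Big(\sum_n\langle Z_n,U^n_d(i)\rangle\Big)^2\ge\frac\lambda R\sum_n\|Z_n\|_F^2\quad\text{for all } Z_n\in\mathbb R^{R\times R}.\tag{4}$$

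Condition (4) bounds the least eigenvalue of the Gram matrix of the $NR^2$ fibers in mode $d$. Taking its trace gives $\lambda\le1$.

If these fibers are linearly independent in every coupled mode, an orthogonalization sweep gives (3), and (4) holds for some $\lambda>0$. This happens almost surely when the mode sizes are at least $NR^2$ and the factors have a joint density, however close they are to each other.

Accuracy is measured by

$$F_n=\frac{\langle\mathcal X_n,\mathcal T_n\rangle^2}{\|\mathcal X_n\|_F^2\|\mathcal T_n\|_F^2},\qquad F=\Big(\prod_nF_n\Big)^{1/N},$$

with $F_n=0$ if $\mathcal X_n=0$. The relative squared error of $\mathcal X_n$ is at least $1-F_n$, with equality after optimal rescaling. Finally, put

$$\gamma_k=1-\lambda+\frac{\lambda k\rho}{NR},\qquad\gamma=\gamma_1.$$

## 3 Method

Take unit vectors $a_1,\dots,a_N\in\mathbb R^N$ with pairwise inner products $1-\lambda$. Index each coupled mode by $(i,r,r')\in[N]\times[R]^2$, and set

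$$U^n_d(i,r,r')=a_n(i)E_{rr'}/\sqrt R.$$

The uncoupled factors are arbitrary. We call these targets *equicorrelated*. They are $\lambda$-separated, because the Gram matrix of the $a_n$ is at least $\lambda I$.

**Theorem 1.** *Let $\rho=xR$ with $x\in[N]$. Equicorrelated targets have estimates (2) with $F_n\ge\gamma^L$ for every $n$.*

*Proof.* Choose a unit-norm tight frame $u_1,\dots,u_N\in\mathbb R^x$, so that $\sum_nu_nu_n^T=(N/x)I$. Such frames exist for all $x\le N$ [12]. The Gram matrix $\Gamma$ of the frame satisfies $\Gamma\preceq(N/x)I$. Hence the Gram matrix of the vectors $a_n\otimes u_n$ is

$$(1-\lambda)\Gamma+\lambda I\succeq\gamma\Gamma .$$

There is therefore a contraction $B=[B(1),\dots,B(N)]$ that sends each $a_n\otimes u_n$ to $\sqrt\gamma\,u_n$. Its blocks satisfy

$$\sum_iB(i)B(i)^T\preceq I,\qquad\sum_ia_n(i)B(i)u_n=\sqrt\gamma\,u_n.$$

Thus the tensor $\mathcal Y_n(i_1,\dots,i_L)=u_n^TB(i_1)\cdots B(i_L)u_n$ has norm at most $1$ and inner product $\gamma^{L/2}$ with $a_n^{\otimes L}$.

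Use the shared slices $B(i)\otimes E_{rr'}/\sqrt R$, and replace each uncoupled slice $S$ of $\mathcal T_n$ by $u_nu_n^T\otimes S$. Then $\mathcal X_n=\mathcal Y_n\otimes\mathcal S_n$ and $\mathcal T_n=a_n^{\otimes L}\otimes\mathcal S_n$ for the same nonzero tensor $\mathcal S_n$, which gives $F_n\ge\gamma^L$. ∎

## 4 Approximation Bound

The next theorem shows that no choice of factors has a better rate. It is proved in Appendix A.

**Theorem 2.** *Let the targets be $\lambda$-separated, with $L\ge2$ and $R\le\rho<NR$. Put $m=\min\{N,\rho\}$. For any integer $j\ge0$, let*

$$k=\lceil m/2^j\rceil,\qquad P=2N\rho\big(N^2\lceil\log_2L\rceil\big)^j,$$

$$Q=\ln\frac{2R^2}{\lambda}+2\rho\ln(L+2)+4P\ln(2N\rho).$$

*Then all estimates of the form (2) satisfy*

$$F\le e^{Q}\gamma_k^L.\tag{5}$$

*In particular, $j=\lceil\log_2m\rceil$ gives $F\le e^Q\gamma^L$.*

With this last choice of $j$, some tensor has relative squared error at least $1-e^Q\gamma^L$, even if every entry is observed. Theorem 1 gives the matching rate. For equicorrelated targets with $N,R,\rho,\lambda$ fixed and $R\mid\rho$,

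$$\lim_{L\to\infty}\big(\sup F\big)^{1/L}=1-\lambda+\frac{\lambda\rho}{NR}.$$

The best total error can be identified without any divisibility condition.

**Corollary 1.** *Fix $N,R,\rho,\lambda$ with $R\le\rho<NR$. Uniformly over $\lambda$-separated targets,*

$$\inf\sum_n\frac{\|\mathcal X_n-\mathcal T_n\|_F^2}{\|\mathcal T_n\|_F^2}\longrightarrow N-\lfloor\rho/R\rfloor\qquad(L\to\infty).$$

*Proof.* Let $x=\lfloor\rho/R\rfloor$. A block diagonal represents $x$ targets exactly, and the other estimates can be zero. Conversely, any $x+1$ targets are $\lambda$-separated, and $\rho<(x+1)R$. Apply Theorem 2 to the $x+1$ targets with the largest $F_n$. The smallest of these values tends to zero, and hence so do the $N-x$ smallest values overall. ∎

When the separation stays bounded away from zero, it is thus asymptotically optimal to store as many tensors as fit on the block diagonal and discard the others. This does not contradict the risk bound in [1]. It shows that the benefit of increasing $L$ cannot be extended from identical factors to similar ones at any fixed rank below $NR$.

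## 5 Examples

### 5.1 Two coupled tensors

The main case in [1] is $N=2$. Taking $j=1$ gives

$$\sqrt{F_1F_2}\le\lambda^{-1}L^{O(\rho\log(2\rho))}\Big(1-\lambda\,\frac{2R-\rho}{2R}\Big)^L.$$

Even at rank $2R-1$, one of the two estimates becomes asymptotically orthogonal to its target.

### 5.2 A large prefactor is necessary

In the rest of this section, $R=\lambda=1$ and $\mathcal T_n=e_n^{\otimes L}$, with one uncoupled mode of size one. The following example is a case of the quadratic-weight degenerations in [6], [8].

Let $\rho=2L$. There are $N=2\rho$ sequences $y^n_d=y^n_0+\sigma_nd$, $0\le d\le L$, that stay in $[\rho]$ and have $\sigma_n\in\{-1,0,1\}$. Put

$$V_d(n)=\epsilon^{L\sigma_n^2}E_{y^n_{d-1},y^n_d},\qquad\Psi_n=\epsilon^{-L^2\sigma_n^2}E_{y^n_L,y^n_0}.$$

A nonzero entry of $\mathcal X_n$ is a power of $\epsilon$ with exponent $L\sum_d\sigma_{i_d}^2-(\sum_d\sigma_{i_d})^2$. This is positive unless all the steps are equal, which forces every $i_d=n$. So $F\to1$ as $\epsilon\to0$, although $\gamma^L=2^{-\rho/2}$. Any prefactor in front of $\gamma^L$ must therefore be at least $2^{\rho/2}$ here.

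### 5.3 Iterated matrix multiplication

By definition, $\underline{\mathrm Q}(\rho,L)$ is the largest $N$ for which the family $(e_n^{\otimes L})_{n\in[N]}$ is a limit of complex estimates (2). For short rings we supplement Theorem 2 with a separate bound, proved in Appendix B.

**Proposition 1.** *Let $p$ be the probability that a uniform permutation of $[N]$ has no increasing subsequence of length $\rho+1$. For $\mathcal T_n=e_n^{\otimes L}$, all estimates (2) satisfy $F^N\le N!\,p^{L+1}$.*

**Corollary 2.** *Fix $\varepsilon>0$ and an integer $j\ge0$. There is a constant $C_\varepsilon$ such that, for all sufficiently large $\rho$:*

1. *$\underline{\mathrm Q}(\rho,L)\le(\frac14+\varepsilon)\rho^2$ if $L\ge C_\varepsilon\ln\rho$;*
2. *$\underline{\mathrm Q}(\rho,L)\le\rho\lceil\rho/2^j\rceil$ if $L\ge\rho^{4j+6}$;*
3. *$\underline{\mathrm Q}(\rho,L)=\rho$ if $L\ge\rho^{(2+\varepsilon)\log_2\rho}$.*

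*Proof.* Diagonal matrices give $\underline{\mathrm Q}\ge\rho$. Summing over one index shows that $\underline{\mathrm Q}$ is nonincreasing in $L$, so it suffices to treat the smallest stated lengths. If $\underline{\mathrm Q}\ge N$, then $F$ can approach $1$.

For part 1, take $N=\lceil(\frac14+\varepsilon)\rho^2\rceil$. For fixed $x<2$, the probability that the longest increasing subsequence is shorter than $x\sqrt N$ is at most $e^{-c_xN}$ for large $N$, with $c_x>0$ [13]. Proposition 1 gives $F\le Ne^{-cL}$ for some $c=c(\varepsilon)>0$. This is below $1$ when $C_\varepsilon$ is large.

For the other parts, take $k=\lceil\rho/2^j\rceil$ and $N=k\rho+1$. Then $\gamma_k=1-1/N$, so (5) forces $L\le NQ$. For fixed $j$ and $L=\rho^{4j+6}$, we have $NQ=O(\rho^{4j+5}\log^{j+1}\rho)<L$. For part 3, use $j=\lceil\log_2\rho\rceil$ instead. Then $N=\rho+1$ and $NQ\le\rho^{2\log_2\rho+O(\log\log\rho)}<L$. ∎

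## 6 Conclusion

Sharing whole TR factors among $\lambda$-separated tensors at a rank $R\le\rho<NR$ causes an exponential loss of correlation. The base $1-\lambda+\lambda\rho/(NR)$ is optimal when $R\mid\rho$.

Because of its prefactor, Theorem 2 concerns long rings and gives no information at the small orders used in the experiments of [1]. We do not know whether the length in part 3 of Corollary 2 can be made polynomial. The exact rate for $R\nmid\rho$ and the sharing of sub-blocks are not treated here.

## Appendix A: Proof of Theorem 2

### A.1 Metrics and losses

We may assume that every $F_n$ is positive. Number the bonds $0,\dots,L$, so that mode $d$ lies between bonds $d-1$ and $d$. A *cell* $(s,t]$ consists of modes $s+1,\dots,t$. It is *long* if $t-s\ge2$.

A *metric* on the cell is a sequence of positive definite matrices $G_s,\dots,G_t$ with

$$\sum_iV_d(i)^TG_{d-1}V_d(i)\preceq G_d,\qquad s<d\le t.$$

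Write $G_d=C_d^TC_d$ and $\tilde V_d(i)=C_{d-1}V_d(i)C_d^{-1}$, so that $\sum_i\tilde V_d(i)^T\tilde V_d(i)\preceq I$. Define the transfer matrices and losses

$$M^n_d=\sum_i\tilde V_d(i)\otimes U^n_d(i),\qquad\ell^G_{s,t}(n)=-\ln\|M^n_{s+1}\cdots M^n_t\|^2.$$

The loss does not depend on the choice of the $C_d$. It is finite, since a vanishing product would give $\langle\mathcal X_n,\mathcal T_n\rangle=0$.

Each $M^n_d$ is the block row with entries $I\otimes U^n_d(i)$ times the block column with entries $\tilde V_d(i)\otimes I$. Both are contractions, the first by (3). Therefore

$$\ell^G_{s,t}(n)\ge0,\qquad\ell^G_{s,u}(n)\ge\ell^G_{s,t}(n)+\ell^G_{t,u}(n).\tag{6}$$

A *$k$-schedule* partitions $(0,L]$ into cells and, on each long cell, assigns a metric to every $n\in[N]$, using at most $k$ different metrics on that cell. Its *cost* is the sum of the resulting losses over all long cells and all $n$. By (6), refining the partition and restricting the metrics does not increase the cost.

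**Lemma 1.** *If $\gamma_k\le1$, a $k$-schedule with at most $P$ cells costs at least $N(L-P)\ln(1/\gamma_k)$.*

*Proof.* Fix a mode $d$ in a long cell and a set $\mathbb A$ of tensors that use the same metric. Choose $Z_n\in\mathbb R^{\rho\times R}$ with $\|Z_n\|_F=1$ and

$$\|M^n_d\|=\Big\|\sum_i\tilde V_d(i)^TZ_nU^n_d(i)\Big\|_F.$$

Stack the $\tilde V_d(i)$ vertically into $W$, a contraction of rank at most $\rho$. Stack the $Z_nU_d^n(i)$ into $Y_n$, and put $Y=[Y_n]_{n\in\mathbb A}$. By (3), $\|Y\|_F^2=|\mathbb A|$. For $v=(v_n)$ with $v_n\in\mathbb R^R$, condition (4) gives

$$\|Yv\|^2=\sum_{a\in[\rho]}\sum_i\Big(\sum_n\langle Z_n^Te_av_n^T,U^n_d(i)\rangle\Big)^2\ge\frac\lambda R\|v\|^2.$$

Now $\|W^TY\|_F^2$ is at most the sum of the $\rho$ largest squared singular values of $Y$. Hence

$$\sum_{n\in\mathbb A}\|M^n_d\|^2\le|\mathbb A|-\frac\lambda R(|\mathbb A|R-\rho)_+\le(1-\lambda)|\mathbb A|+\frac{\lambda\rho}R.$$

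Summing over at most $k$ sets gives $\sum_n\|M^n_d\|^2\le N\gamma_k$. By the arithmetic-geometric mean inequality, the total loss at mode $d$ is at least $N\ln(1/\gamma_k)$. At least $L-P$ modes lie in long cells, and (6) completes the proof. ∎

### A.2 Opening the ring

**Lemma 2.** *There is an $m$-schedule with at most $2N\rho$ cells and cost at most*

$$N\Big[\ln\frac1F+\ln\frac{2R^2}\lambda+2\rho\ln(L+2)\Big].$$

*Proof.* Let $v_0$ be the row vector that lists the rows of $I_\rho$, and put $S_d(i)=I_\rho\otimes V_d(i)$. For suitable column vectors $\psi_n(\omega)$,

$$\mathcal X_n(w,\omega)=v_0S_1(i_1)\cdots S_L(i_L)\psi_n(\omega).$$

For $\delta>0$, define

$$K_0=v_0^Tv_0+\delta I,\qquad K_d=\sum_iS_d(i)^TK_{d-1}S_d(i)+\delta I.$$

Write $K_d=H_d^TH_d$ with $H_d$ upper triangular. Then $\|v_0H_0^{-1}\|\le1$. Moreover, $\sum_\omega\|H_L\psi_n(\omega)\|^2\to\|\mathcal X_n\|_F^2$ as $\delta\to0$. Fix $\delta$ so that this sum is at most $2\|\mathcal X_n\|_F^2$ for every $n$.

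The matrices $\hat V_d(i)=H_{d-1}S_d(i)H_d^{-1}$ are block upper triangular and satisfy $\sum_i\hat V_d(i)^T\hat V_d(i)\preceq I$. Their $a$-th diagonal blocks satisfy the same inequality. Thus the $a$-th diagonal blocks $H_d^a$ of $H_d$ define a metric $G^a_d=(H^a_d)^TH^a_d$ for each $a\in[\rho]$.

The contraction $\hat M^n_d=\sum_i\hat V_d(i)\otimes U^n_d(i)$ is also block upper triangular. Its $a$-th diagonal block is the transfer matrix for $G^a$.

With $\hat M^n=\hat M^n_1\cdots\hat M^n_L$, we have

$$\langle\mathcal X_n,\mathcal T_n\rangle=\sum_{\omega,r}(v_0H_0^{-1}\otimes e_r^T)\,\hat M^n\,\big(H_L\psi_n(\omega)\otimes\Phi_n(\omega)e_r\big).$$

Applying (4) in mode $L$ and (3) in the other coupled modes gives $\|\mathcal T_n\|_F^2\ge\frac\lambda R\sum_\omega\|\Phi_n(\omega)\|_F^2$. The Cauchy–Schwarz inequality then yields

$$F_n\le\frac{2R^2}{\lambda}\|\hat M^n\|^2.$$

Expand $\hat M^n$ over the block sequences $a_0\le\dots\le a_L$. There are at most $(L+2)^\rho$ of them, so one term has norm at least $(L+2)^{-\rho}\|\hat M^n\|$. Its sequence changes value in at most $\rho-1$ modes. Make each such mode a cell of length one. On each remaining run, where the sequence has a constant value $a$, assign $G^a$ to tensor $n$.

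All blocks are contractions. Hence the total loss of tensor $n$ is at most

$$\ln(1/F_n)+\ln(2R^2/\lambda)+2\rho\ln(L+2).$$

The common refinement of these $N$ partitions has at most $2N\rho$ cells and uses at most $\min\{N,\rho\}$ metrics on each. ∎

### A.3 Interpolating between two metrics

Given metrics $G,G'$ on a cell, diagonalize them simultaneously at every bond:

$$G_d=C_d^TC_d,\qquad G'_d=C_d^T\operatorname{diag}(e^{\mu_{d,1}},\dots,e^{\mu_{d,\rho}})\,C_d.\tag{7}$$

**Lemma 3.** *Let $\mathbb E\subset\mathbb R$ be a union of at most $N$ bounded intervals, and let $\varphi(\mu)$ be the length of $\mathbb E\cap(-\infty,\mu]$. There is a function $f$ with $\frac12e^\varphi\le f\le(N+1)e^\varphi$ such that $G''_d=C_d^T\operatorname{diag}(f(\mu_{d,a}))\,C_d$ is a metric.*

*Proof.* Metrics are closed under sums and positive multiples. They are also closed under the parallel sum $A:B=(A^{-1}+B^{-1})^{-1}$. To see this, use the identity

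$$y^T(A:B)y=\min_{y_1+y_2=y}\big(y_1^TAy_1+y_2^TBy_2\big).$$

For any splitting $y=y_1+y_2$, it gives

$$\sum_i(V_d(i)y)^T(G_{d-1}:G'_{d-1})(V_d(i)y)\le y_1^TG_dy_1+y_2^TG'_dy_2,$$

and we minimize the right side.

Let $r$ range over the right endpoints of the components of $\mathbb E$. Then

$$\varphi(\mu)=\max\Big\{0,\ \max_r\big[\varphi(r)+\min\{0,\mu-r\}\big]\Big\}.$$

Take $G''=G+\sum_re^{\varphi(r)}(G:e^{-r}G')$, which corresponds to

$$f(\mu)=1+\sum_r\frac{e^{\varphi(r)}}{1+e^{r-\mu}}.$$

Each summand lies between one half and one times the exponential of the corresponding term in the maximum. ∎

### A.4 Merging two metrics

Put $\Lambda=\lceil\log_2L\rceil$ and $c=\ln(\rho^2(2N+2))$.

**Lemma 4.** *On one cell, let disjoint sets $\mathbb A,\mathbb B\subset[N]$ use metrics $G,G'$ respectively, with total loss $\ell$. Put $\nu=|\mathbb A|+|\mathbb B|$. The cell can be cut into $q\le1+|\mathbb A||\mathbb B|\Lambda$ subcells, each long subcell carrying one metric for all of $\mathbb A\cup\mathbb B$, so that the total loss on the long subcells is at most $\ell+\nu qc$.*

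*Proof.* **Step 1: block costs.** Use the coordinates (7). Form the transfer matrices with $C_d$ for $n\in\mathbb A$, and with $\operatorname{diag}(e^{\mu_{d,a}/2})C_d$ for $n\in\mathbb B$. View their product over $(s,t]$ as a $\rho\times\rho$ array of $R\times R$ blocks. The *block cost* of the pair $(a,b)$ is minus the logarithm of the squared norm of that block.

Write $\Delta\mu=\mu_{t,b}-\mu_{s,a}$. Passing from $G$ to $G'$ adds $\Delta\mu$ to a block cost, and block costs are nonnegative in both metrics. Therefore

$$\text{block cost}\ge(\Delta\mu)_-\ \text{ on }\mathbb A,\qquad\text{block cost}\ge(\Delta\mu)_+\ \text{ on }\mathbb B.\tag{8}$$

To *mark* a bond $t$ is to choose an index $a_t(n)\in[\rho]$ for each $n\in\mathbb A\cup\mathbb B$. For consecutive marks $s<t$, let $\Sigma_{s,t}$ be the sum over $n$ of the block costs of $(a_s(n),a_t(n))$.

Mark the two endpoints first. Some block has at least $1/\rho$ of the norm of the whole product, so the total block cost can be made at most $\ell+2\nu\ln\rho$. A block of a product of two arrays is a sum of $\rho$ products of blocks. A new mark can therefore be inserted between two consecutive marks at an extra cost of at most $2\nu\ln\rho$. When there are $q$ subcells,

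$$\sum\Sigma_{s,t}\le\ell+2\nu q\ln\rho.\tag{9}$$

**Step 2: choosing the marks.** At a marked bond $t$, define

$$\alpha_t(x)=\#\{n\in\mathbb A:\mu_{t,a_t(n)}>x\},\qquad\beta_t(x)=\#\{n\in\mathbb B:\mu_{t,a_t(n)}\le x\}.$$

Sweep the marks from the left endpoint to the right. When the current mark is $s$, let $\bar\alpha_s,\bar\beta_s$ be the pointwise maxima of these functions over the marks up to $s$. The next mark $t$ is *in conflict* if, for some $x$,

$$\alpha_t(x)>\bar\alpha_s(x)\quad\text{and}\quad\beta_t(x)>\bar\beta_s(x).$$

If $t$ is in conflict and $t-s\ge2$, insert a mark at $\lfloor(s+t)/2\rfloor$ and repeat. Otherwise advance to $t$.

To count the insertions, consider the sets

$$\mathbb S_s=\{(u,v)\in[|\mathbb A|]\times[|\mathbb B|]:\bar\alpha_s(x)\ge u\text{ and }\bar\beta_s(x)\ge v\text{ for some }x\}.$$

They only grow during the sweep. Suppose $(s,t]$ is bisected because of a conflict at $x$. Since $\bar\alpha_s$ is nonincreasing and $\bar\beta_s$ is nondecreasing, the pair $(\alpha_t(x),\beta_t(x))$ does not belong to $\mathbb S_s$. It does belong to $\mathbb S_t$.

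Cells at the same bisection depth are disjoint, so at most $|\mathbb A||\mathbb B|$ of them are bisected. Bisections occur only at depths $0,\dots,\Lambda-1$. This proves the bound on $q$.

**Step 3: a metric for each subcell.** For consecutive final marks $s<t$, put $\Delta\alpha=\alpha_t-\alpha_s$ and $\Delta\beta=\beta_t-\beta_s$. These step functions have compact support and at most $2\nu$ breakpoints in total. So Lemma 3 applies to $\mathbb E=\{\Delta\alpha<\Delta\beta\}$.

Write $\Delta\varphi$ for the change of $\varphi(\mu)$ between the two chosen indices of a tensor. Passing to $G''$ raises its block cost by at most $\Delta\varphi+\ln(2N+2)$ on $\mathbb A$, and by at most $\Delta\varphi-\Delta\mu+\ln(2N+2)$ on $\mathbb B$. Also,

$$\sum_{\mathbb A}\Delta\varphi=\int_{\mathbb E}\Delta\alpha,\qquad\sum_{\mathbb B}(\Delta\varphi-\Delta\mu)=\int_{\mathbb R\setminus\mathbb E}\Delta\beta.$$

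A loss is at most the cost of any block. Hence

$$\sum_{n\in\mathbb A\cup\mathbb B}\ell^{G''}_{s,t}(n)\le\Sigma_{s,t}+\int\min\{\Delta\alpha,\Delta\beta\}+\nu\ln(2N+2).\tag{10}$$

**Step 4: summing over the subcells.** Define the potential

$$\Omega_s=\int\max\{\bar\alpha_s-\alpha_s,\ \bar\beta_s-\beta_s\}.$$

It is nonnegative and vanishes at the left endpoint. With $g=\bar\alpha_s-\alpha_s$ and $h=\bar\beta_s-\beta_s$, the integrand of $\Omega_t$ is

$$\max\{0,\ g-\Delta\alpha,\ h-\Delta\beta\}.$$

On a long subcell there is no conflict, so the $0$ can be omitted. The integrand is then at most $\max\{g,h\}-\min\{\Delta\alpha,\Delta\beta\}$, and (10) gives

$$\sum_{n\in\mathbb A\cup\mathbb B}\ell^{G''}_{s,t}(n)\le\Sigma_{s,t}+\Omega_s-\Omega_t+\nu\ln(2N+2).\tag{11}$$

On a subcell of length one, the integrand is at most $\max\{g,h\}+(\Delta\alpha)_-+(\Delta\beta)_-$. By (8),

$$\int(\Delta\alpha)_-+\int(\Delta\beta)_-\le\sum_{\mathbb A}(\Delta\mu)_-+\sum_{\mathbb B}(\Delta\mu)_+\le\Sigma_{s,t},$$

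and so

$$0\le\Sigma_{s,t}+\Omega_s-\Omega_t.\tag{12}$$

Add (11) over the long subcells and (12) over the others. The potential telescopes, and (9) gives the claimed bound. ∎

### A.5 Completing the proof

If $\gamma_k\ge1$, then (5) is trivial, so assume $\gamma_k<1$. Start from the schedule of Lemma 2, and put $P_i=2N\rho(N^2\Lambda)^i$.

In one round, pair up the metrics on each long cell, leaving at most one unpaired. Apply Lemma 4 to each pair and take the common refinement. The products $|\mathbb A||\mathbb B|$ sum to at most $N^2/4$, so each cell is cut into at most $1+\Lambda N^2/4\le N^2\Lambda$ cells. After round $i$ we have a $\lceil m/2^i\rceil$-schedule with at most $P_i$ cells, and that round has added at most $NcP_i$ to the cost.

After $j$ rounds the added cost is at most $2NcP$. Lemma 1 now gives

$$(L-P)\ln\frac1{\gamma_k}\le\ln\frac1F+\ln\frac{2R^2}\lambda+2\rho\ln(L+2)+2cP.$$

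Since $\rho\ge R$, we have $\gamma_k\ge1/N$. Since $N\ge2$, we have $2c+\ln N\le4\ln(2N\rho)$. These inequalities give (5). ∎

## Appendix B: Proof of Proposition 1

For $\pi=(\pi_1,\dots,\pi_L)\in S_N^L$, put

$$f(\pi)=\prod_n\mathcal X_n(\pi_1(n),\dots,\pi_L(n)).$$

Let $\mathbb F$ be the span of these functions over all estimates (2). Relabeling the slices of the shared factors shows that $\mathbb F$ is invariant under left translation by $S_N^L$. Its orthogonal projector therefore has constant diagonal, and

$$|f(\mathrm{id})|^2\le\frac{\dim\mathbb F}{(N!)^L}\sum_\pi|f(\pi)|^2\le\frac{\dim\mathbb F}{(N!)^L}\prod_n\|\mathcal X_n\|_F^2.$$

Thus $F^N\le\dim\mathbb F/(N!)^L$.

Let $\Pi_\sigma$ permute the tensor factors of $(\mathbb C^\rho)^{\otimes N}$. With $\mathbf V_d=\bigotimes_nV_d(n)$ and $\boldsymbol\Psi=\bigotimes_n\Psi_n$,

$$f(\pi)=\operatorname{tr}\big(\Pi_{\pi_1}^{-1}\,\mathbf V_1\,(\Pi_{\pi_1}\Pi_{\pi_2}^{-1})\,\mathbf V_2\cdots\mathbf V_L\,\Pi_{\pi_L}\,\boldsymbol\Psi\big).$$

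This is multilinear in $L+1$ permutation operators. By Schur–Weyl duality, the span of the permutation operators has dimension equal to the number of pairs of standard Young tableaux with $N$ boxes, the same shape, and at most $\rho$ rows. By Schensted's theorem [14] and reversal of permutations, this number is $pN!$. Expanding each operator in a fixed basis of the span gives $\dim\mathbb F\le(pN!)^{L+1}$, which proves the claim. ∎
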